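# Planning in Multi-Step Observable POMDPs: A Sharp Threshold and a Tight Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golowich, Moitra and Rohatgi proved that a partially observable Markov decision process (POMDP) can be solved approximately in quasipolynomial time when every single observation is informative about the hidden state. They asked whether positive results survive when the information is spread over several steps, or when there are fewer observations than states. We prove lower bounds that show how far their theorem extends in these directions, and we match them with algorithms.

Our main result is a sharp threshold. Suppose that there are $A$ actions, and that $m$ consecutive observations are $\gamma$-observable under every fixed action sequence. Then planning is PSPACE-hard for every $\gamma<1-A^{-(m-1)}$ and quasipolynomial for every $\gamma>1-A^{-(m-1)}$. In particular, it is PSPACE-hard even if, for each fixed action, two observations identify the state with probability $0.99$. We then consider a multi-step assumption that accounts for feedback and allows arbitrarily overcomplete models. Under the Exponential Time Hypothesis, planning in such models of size $n$ has complexity $n^{\Theta(m\log n/\gamma^2)}$. Unconditionally, this is also the number of memory states that near-optimal policies need in the worst case.

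## 1 Introduction

An agent can seldom read the state of its environment from one measurement. A camera frame shows position but not velocity, and a diagnosis may require a test, a treatment and a second test. The usual model for such problems is the *partially observable Markov decision process (POMDP)*. Even when the model is known, computing a good policy, which is called *planning*, is PSPACE-hard [PT87, LGM01].

Golowich, Moitra and Rohatgi [GMR22] found a way around this hardness. Following [EKM07], call a POMDP *$\gamma$-observable* if its sensor shrinks the $\ell_1$ distance between two state distributions by at most a factor $\gamma$. Write $S,A,O,H$ for the numbers of states, actions, observations and steps, and let $n=\max\{S,A,O,H\}$. They showed that dynamic programming over short windows of the history finds an $\epsilon$-suboptimal policy in time $n^{O(\log(n/\epsilon)/\gamma^4)}$. They also showed that time $n^{\Omega(\log n/\gamma)}$ is necessary under the Exponential Time Hypothesis (ETH).

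Their assumption concerns one observation at a time. It therefore excludes the camera, and it forces $O\ge S$. They left two questions open: whether some multi-step form of observability makes planning tractable, and whether anything can be proved in the *overcomplete* case $O<S$.

**Multi-step observability.** The direct generalization replaces one observation by $m$ consecutive ones. If these need only be informative under *some* action sequence, hardness is easy to prove: take any hard POMDP and add an action that displays the state and ends the episode. We therefore require them to be informative under *every* action sequence.

**Assumption 1.1.** Let $m\ge1$ and $\gamma\in(0,1]$. For $2\le h\le H-m+1$ and $\mathbf a\in\mathcal A^{m-1}$, let $\mathbb O_h^{\mathbf a}b$ be the law of the observations $o_h,\dots,o_{h+m-1}$ when the state at step $h$ has law $b$ and the intervening actions are $\mathbf a$. The POMDP is *$(m,\gamma)$-observable* if, for all $h,\mathbf a,b,b'$,
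$$\|\mathbb O_h^{\mathbf a}b-\mathbb O_h^{\mathbf a}b'\|_1\ge\gamma\|b-b'\|_1 .$$

The case $m=1$ is the assumption of [GMR22].

**Main results.** With one step, every constant $\gamma>0$ gives a quasipolynomial algorithm. With two steps this already fails, and we locate the point at which it fails.

**Theorem 1.2 (Sharp threshold).** *Fix $A\ge2$, $m\ge2$ and $\gamma\in(0,1]$, and put $\gamma^*=1-A^{-(m-1)}$. Consider $(m,\gamma)$-observable POMDPs with $A$ actions.*

*(a) If $\gamma<\gamma^*$, it is PSPACE-hard to approximate the optimal value within $1/3$. This holds even if, from every state and under every fixed action sequence, the $m$ observations identify that state without error with probability at least $\gamma$.*

*(b) If $\gamma>\gamma^*$, an $\epsilon$-suboptimal policy and an $\epsilon$-approximation of the optimal value can be computed in time $n^{O(\log(n/\epsilon))}$.*

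For two actions and two steps the threshold is $1/2$. For $101$ actions and two steps it exceeds $0.99$. The cause of the hardness is feedback. In our instances every fixed action sequence exposes the state, but a policy that reacts to the sensor noise can keep it hidden, and the optimal policy does so.

This suggests quantifying over policies instead of action sequences. Once we do that, the observations need not identify the state at all.

**Assumption 1.3.** A POMDP is *$(m,\gamma)$-predictively observable* if, for every step $h$, every policy $\pi$ started at step $h$, and all distributions $b,b'$ of the state at that step,
$$\mathrm{TV}\big(\mathbb P^\pi_b(o_{h+1:h+m}),\,\mathbb P^\pi_{b'}(o_{h+1:h+m})\big)\ \ge\ \gamma\cdot \mathrm{TV}\big(\mathbb P^\pi_b(o_{h+1:H}),\,\mathbb P^\pi_{b'}(o_{h+1:H})\big).$$
Windows are truncated at step $H$.

In words, the next $m$ observations have a $\gamma$ fraction of the distinguishing power of the whole future. By data processing, this follows from one-step observability, and also from the version of Assumption 1.1 in which $\mathbf a$ is chosen adaptively. It holds with $\gamma=1$ if the last $m$ action-observation pairs always determine the state. It places no upper bound on $S$.

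**Theorem 1.4.** *For $\epsilon\in(0,1/2]$, given an $(m,\gamma)$-predictively observable POMDP, one can compute an $\epsilon$-suboptimal policy and an $\epsilon$-approximation of the optimal value in time $\mathrm{poly}(n)\cdot(OA)^{t}$, where $t=O(m\log(SH/\epsilon)/\gamma^2)$. The policy uses only the last $t$ actions and observations.*

**Lower bounds for the exponent.** The dependence on $m$, $\gamma$ and $n$ in Theorem 1.4 is optimal, both for time and for memory.

**Theorem 1.5 (Tight exponent).** *In each part below, the constant $c>0$ is independent of the integer $m\ge1$ and the rational $\gamma\in(0,1/8]$.*

*(a) Under ETH, no algorithm approximates the optimal value of $(m,\gamma)$-predictively observable POMDPs within $1/3$ in time $O(n^{cm\log n/\gamma^2})$.*

*(b) Unconditionally, for infinitely many $n$ there is an $(m,\gamma)$-predictively observable POMDP with two actions in which every $1/2$-suboptimal controller has at least $n^{cm\log n/\gamma^2}$ memory states.*

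**Discussion.** These results answer both questions of [GMR22]. Multi-step and overcomplete models are tractable when the assumption covers feedback. An assumption on fixed action sequences suffices above $\gamma^*$, where it implies an assumption on policies, and it does not suffice below $\gamma^*$. We do not settle the single value $\gamma=\gamma^*$.

The exponent in Theorem 1.5 is quadratic in $1/\gamma$, whereas that of the lower bound in [GMR22] is linear. Our bound concerns a larger class, so it does not raise theirs. It shows that any exponent better than $\gamma^{-2}$ for one-step observable models must use more than Assumption 1.3.

### 1.1 Related work

**Planning algorithms.** The closest work after [GMR22] is by Dobson, Jog and Shiu [DJS26]. They plan in time $(n/\epsilon)^{O(\log(H/\epsilon)/\rho)}$ whenever the state can be guessed from one observation with probability $\rho$. They also show that $\gamma$-observability gives $\rho=\Omega(\gamma^2)$, so the exponent $\gamma^{-2}$ is already known under the one-step assumption. Their condition forces $O\ge\rho S$. Theorem 1.2(a) shows that its analogue for two steps and fixed actions is intractable. Theorem 1.4 covers models, such as those of Section 5, in which the state cannot be guessed even from the whole trajectory.

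**Multi-step conditions in learning.** Multi-step revealing POMDPs can be learned from polynomially many episodes, given an optimization oracle [LCSJ22]. Statistical lower bounds for them appear in [CWX+23]. Assumption 1.3 is a policy-by-policy version of the conditioning assumptions for predictive state representations in [LNSJ23, CBM23]. Models whose state is determined by a short window were studied in [EJKM22]. All of these works concern sample complexity.

**Filter stability.** For uncontrolled models, observability from the infinite future gives asymptotic stability of the filter [vH09]. Predictions merge with no observability assumption [BD62], but in general only at a polynomial rate [SKLV18]. The exponential rate in [GMR22] comes from the square root of a divergence between beliefs. We borrow that square root and their window algorithm, but we need a different contraction argument.

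**Hardness techniques.** Hiding a random clause from the agent is due to [PT87], and balancing the action size against the length of a trial follows [GMR22]. Section 4 uses Shamir's secret sharing [Sha79]. The sensor in Section 5 is related to the Hadamard sensor of [GMR22], and its analysis uses the fourth moment method [Ber97].

### 1.2 Organization

Section 2 fixes notation and Section 3 describes the ideas. Section 4 proves Theorem 1.2(a), and Section 5 proves Theorem 1.5. Section 6 proves the matching upper bounds, Theorems 1.4 and 1.2(b).

## 2 Preliminaries

Logarithms are natural unless a base is shown. We use ETH in the form of [IP01]: for some $\alpha>0$, 3SAT on $N$ variables cannot be decided in time $O(2^{\alpha N})$.

### 2.1 POMDPs

We use the model of [GMR22], with finite sets $\mathcal S,\mathcal A,\mathcal O$ and a known initial distribution. At step $h<H$ the agent chooses $a_h$, and the state moves to $x_{h+1}\sim\mathbb T_h(\cdot\mid x_h,a_h)$. The agent then sees $o_{h+1}\sim\mathbb O_{h+1}(\cdot\mid x_{h+1})$ and receives a reward in $[0,1]$ determined by $h$ and $o_{h+1}$. The value of a policy is its expected total reward. Policies are deterministic unless stated otherwise, since randomization does not increase the optimal value. Our upper bounds count arithmetic operations.

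A *controller with $Q$ memory states* updates its memory from the latest action and observation, and chooses its action from the memory alone. Both rules may be randomized and may depend on $h$.

### 2.2 Predictive norms

View $v\in\mathbb R^{\mathcal S}$ as a signed measure on the states at step $h$, and write $\bar v=\sum_xv(x)$. Define
$$v_{(a,o)}(x')=\mathbb O_{h+1}(o\mid x')\sum_x\mathbb T_h(x'\mid x,a)\,v(x).$$
Iterating defines $v_\tau$ for a sequence $\tau$ of action-observation pairs, and $\bar v_\tau$ denotes its total mass.

For a policy $\pi$ started at step $h$, let $\mathcal T(\pi,t)$ be the set of sequences of length $\min\{t,H-h\}$ whose actions agree with $\pi$. If $b$ is a distribution, such a sequence has probability $\bar b_\tau$ and leads to the posterior $b_\tau/\bar b_\tau$. Define the seminorms
$$\|v\|_{\pi,t}=\sum_{\tau\in\mathcal T(\pi,t)}|\bar v_\tau|,\qquad \|v\|_\pi=\|v\|_{\pi,H-h},\qquad \|v\|_*=\max_\pi\|v\|_\pi .$$
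The step $h$ will be clear from context. The triangle inequality gives
$$|\bar v|\le\|v\|_{\pi,t}\le\|v\|_{\pi,t+1}\le\|v\|_\pi\le\|v\|_*\le\|v\|_1, \tag{1}$$
with equality throughout when $v\ge0$. A continuation can be chosen separately after each $\tau$, so
$$\sum_{\tau\in\mathcal T(\pi,t)}\|v_\tau\|_*=\max\{\|v\|_{\pi'}:\pi'\text{ agrees with }\pi\text{ for }t\text{ steps}\}\le\|v\|_* . \tag{2}$$
Assumption 1.3 says that $\|v\|_{\pi,m}\ge\gamma\|v\|_\pi$ whenever $\bar v=0$.

### 2.3 Audits

Both constructions start from a game with a hidden, reversible verifier.

**Definition 2.1.** An *audit* with $L$ rounds begins with a secret $s_0$, drawn from a distribution $\nu$ on a finite set $\Sigma$. In round $t$ a player chooses a move $w_t\in\mathcal W$, and then a public coin $u_t$ is drawn uniformly from $\mathcal U$. The secret becomes $s_t=\sigma_{t,w_t,u_t}(s_{t-1})$, where each $\sigma_{t,w,u}$ is a permutation of $\Sigma$. The player sees only the coins, and *passes* if $g(s_L)=1$ for a given $g:\Sigma\to\{0,1\}$. We write $\mathrm{val}$ for the maximum probability of passing.

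Let $\varphi$ be a 3-CNF with $M$ clauses in the bits of the moves and coins. Its *clause audit* has $\Sigma=[M]\times\mathbb Z_4$, with $\nu$ uniform on $[M]\times\{0\}$. If the first coordinate is $j$, each round adds to the second coordinate the number of literals of clause $j$ that the round makes true. The player passes if the final count is nonzero. Thus $\mathrm{val}$ is the maximum expected fraction of satisfied clauses.

**Lemma 2.2.** *For clause audits with $\mathcal W=\mathcal U=\{0,1\}$, it is PSPACE-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le1-1/(2M)$.*

*Proof.* Every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ [LFKN92, Sha92]. Let the prover finish by sending the gate values of the verifier's decision circuit. Let $\varphi$ say that these values are consistent and accepting, and insert dummy bits so that moves and coins alternate. On a yes-instance, the honest prover always satisfies $\varphi$. On a no-instance, every prover violates some clause with probability at least $1/2$. ∎

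## 3 Technical overview

**Hiding through feedback.** A first attempt at Theorem 1.2(a) shows the agent a random challenge and displays the secret unless the agent repeats it. For the transitions to check the answer, the challenge must be stored in the state. But Assumption 1.1 quantifies over all states, including those whose challenge matches the first fixed action. This attempt therefore gives nothing for $m=2$. The challenge has to be sensor noise, which the transitions cannot see.

We store the secret as the slope of a line with a fresh random intercept. The sensor shows the point of the line at a random abscissa $i$, and action $a$ causes the point at abscissa $a$ to be shown next. A fixed action exposes the line with probability $1-1/A$. The feedback rule $a=i$ exposes nothing about the slope.

**Making ignorance optimal.** The agent would like to learn the secret, and the environment cannot tell when it does. We correlate $i$ slightly with a hidden action that earns a bonus. Choosing $a\ne i$ then costs at least as much in expectation as the whole audit pays.

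This leaves the agent no freedom to play the audit. So the sensor occasionally shows no point, and at those steps every action is safe. The environment cannot identify these steps, but it can read a move from the bias of a long block of actions. Both changes cost arbitrarily little in $\gamma$.

**The quadratic exponent.** For Theorem 1.5 we emit a faint signal about the secret every $m$ steps, with strengths $\theta_1,\theta_2,\dots$. Faint signals add in squares, so the future from signal $k$ onward has distinguishing power about $(\sum_{j\ge k}\theta_j^2)^{1/2}$. This is $O(\theta_k/\gamma)$ if the strengths decay at rate $\gamma^2$. After $\log n/\gamma^2$ signals they are still inverse polynomial, and the result of the audit can be reported at that scale. The secret thus stays hidden for about $m\log n/\gamma^2$ rounds.

**Contraction without divergences.** Under Assumption 1.3 the beliefs themselves need not merge, so we measure their distance by $\|\cdot\|_*$. The assumption says that a likelihood-ratio martingale keeps moving, by a $\gamma$ fraction of this distance, for as long as the distance stays large. A martingale bounded in $L^1$ can sustain this for only $O(\gamma^{-2})$ blocks of $m$ steps.

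## 4 Hardness below the threshold

Fix an audit with $\mathcal W=\mathcal U=\{0,1\}$, a rational $p\in(0,1/4]$, and positive integers $T$ and $R$. Let $q$ be the least prime with $q\ge\max\{A,|\Sigma|\}$. Regard $\Sigma$ and $\mathcal A=\{0,\dots,A-1\}$ as subsets of $\mathbb F_q$. Extend the permutations by the identity, and extend $g$ by zero. The POMDP is defined as follows.

1. **Time.** After one initial step there are $R$ *trials*. A trial has $L$ blocks of $T$ *working steps*, followed by one *closing step*.

2. **States.** A state is $(z,s,r,f)$. Here $s\in\mathbb F_q$ is the secret, $r\in\mathbb F_q$ is the intercept, and $f\in\mathcal A$ is the favored action. The *record* $z$ contains a tally in $\{-T,\dots,T\}$, with arithmetic modulo $2T+1$. It also has two fields that may be blank: a *receipt* in $\mathcal A^2\times\mathbb F_q$, and a move-coin pair.

3. **Observations.** At a closing step the agent sees the whole state. At a working step it sees $z$ and a *hint*, which is
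   - $\bot$, with probability $p$;
   - $(f,\,r+sf)$, with probability $p$;
   - $(i,\,r+si)$ for a uniform $i\in\mathcal A$, with probability $1-2p$.

4. **Transitions from a working step.** Action $a$ writes the receipt $(a,f,r+sa)$ and adds $\mathbf 1[a=1]-\mathbf 1[a=0]$ to the tally. If the step ends block $t$, set $w_t=\mathbf 1[\text{tally}>0]$ and draw the coin $u_t$. Then record $(w_t,u_t)$, apply $\sigma_{t,w_t,u_t}$ to $s$, and reset the tally. At other steps the move-coin field is left blank. In all cases $r$ and $f$ are redrawn uniformly and independently.

5. **Starting a trial.** From the initial step or a closing step, every action leads to a blank record with tally zero, a fresh $s\sim\nu$, and fresh uniform $r$ and $f$.

6. **Rewards.** Observing a receipt with $a=f$ earns a bonus of $1/2$. A closing step earns a further $\frac p2\,g(s)$.

The size of this POMDP is polynomial in $|\Sigma|,A,L,T,R$. Put
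$$\kappa=2p+\frac{1-2p}{A}.$$

**Lemma 4.1.** *For every $m\ge2$, the POMDP is $(m,1-\kappa^{m-1})$-observable.*

*Proof.* Fix a window starting at step $h$ and an action sequence $\mathbf a$. We give a decoder that either outputs the true state at step $h$ or abstains. From every state, it abstains with probability at most $\kappa^{m-1}$.

If $h$ is a closing step, the state is observed. Otherwise let the state be $(z,s,r,f)$. The first observation gives $z$, and the second gives $f$ and $r+sa_h$. So it is enough to find $s$. Every later secret in the same trial is the image of $s$ under a permutation that can be read from the records. It is therefore enough to find any one of these secrets.

If the window contains a closing step, the first such step shows one. Otherwise all $m$ steps are working steps. Suppose that at one of the first $m-1$ of them, the hint has an abscissa $i$ different from the action $a$. The hint and the next receipt are then two points of the current line, and they determine its slope. The action is fixed in advance, so given the current state and the past, this fails to happen at a given step with probability at most $\kappa$. The decoder abstains only if it fails all $m-1$ times.

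Now apply the decoder to the observations. Since it never errs, data processing gives, for every $v\in\mathbb R^{\mathcal S}$,
$$\|\mathbb O_h^{\mathbf a}v\|_1\ge\sum_x|v(x)|\Pr[\text{decoder outputs }x\mid x_h=x]\ge(1-\kappa^{m-1})\|v\|_1. \qquad ∎$$

**Lemma 4.2.** *Let $V$ be the optimal value of one trial, and let $B=\frac{LT}{2}\big(p+\frac{1-p}{A}\big)$. Then*
$$B+\frac p2\big(\mathrm{val}-Le^{-p^2T/2}\big)\le V\le B+\frac p2\,\mathrm{val}.$$

*Proof.* Call an action *obedient* if the hint is $\bot$ or the action equals the abscissa of the hint.

*The bonus.* At each working step $f$ is fresh, and the ordinate of the hint is uniform whatever the values of $f$, $s$ and the abscissa. Given the history and the hint $\bot$, the favored action is therefore uniform. Given the history and a hint with abscissa $i$, it equals $a$ with probability
$$\frac{p\,\mathbf 1[a=i]+(1-2p)/A}{1-p}.$$
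Hence every policy that always obeys has expected total bonus exactly $B$. Each disobedient action loses at least $p/2$ in conditional expectation.

*Obedient policies pass with probability at most $\mathrm{val}$.* Under such a policy, the action $a$ is determined by the earlier observations, the current record, and the abscissa of the hint or the symbol $\bot$. None of these depends on the current intercept $r$. So $r'=r+sa$ is uniform, and it is independent of the secret, the past, $f$ and the abscissa. The receipt shows $r'$, and the hint shows either the same $r'$ or nothing.

Thus everything seen before the closing step can be generated from the audit's coins and independent noise. A player of the audit can simulate the policy and play the moves given by its tallies. The claim follows.

*Upper bound.* Take any policy, and let $\mathcal D$ be the event that it disobeys at least once. Its expected bonus is at most $B-\frac p2\Pr[\mathcal D]$. Until it first disobeys, it coincides with the policy obtained by overriding all disobedient actions. Hence $\Pr[\text{pass and not }\mathcal D]\le\mathrm{val}$. The expected audit reward is therefore at most $\frac p2(\mathrm{val}+\Pr[\mathcal D])$. Adding the two bounds gives the upper bound on $V$.

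*Lower bound.* Obey always. When the hint is $\bot$, play the move $w\in\{0,1\}$ that an optimal audit strategy prescribes for the current block. A nonblank abscissa is uniform on $\mathcal A$. So the increments of the tally within a block are independent, lie in $[-1,1]$, and have mean $p$ if $w=1$ and mean $-p$ if $w=0$. By Hoeffding's inequality, the block records the wrong move with probability at most $e^{-p^2T/2}$. A union bound over the $L$ blocks finishes the proof. ∎

**Proof of Theorem 1.2(a).** As $p\to0$ we have $\kappa\to1/A$. Since $\gamma<\gamma^*$, we can fix $p$ with $1-\kappa^{m-1}\ge\gamma$. Apply the construction to an audit from Lemma 2.2, with
$$T=\lceil2p^{-2}\log(4ML)\rceil,\qquad R=\lceil8M/p\rceil .$$
This takes polynomial time. Lemma 4.1 and its proof give the required observability.

Each trial starts from an independent state, so the optimal value is $RV$. By Lemma 4.2, we have $V\ge B+\frac p2(1-\frac1{4M})$ on a yes-instance and $V\le B+\frac p2(1-\frac1{2M})$ on a no-instance. The resulting bounds on $RV$ are explicit and differ by at least $1$. ∎

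## 5 Lower bounds under predictive observability

### 5.1 The construction

Fix $m$, a rational $\gamma\le1/8$, a rational $\eta\in(0,1]$, and an audit with $L=Km$ rounds and $d=|\Sigma|\ge2$ secrets.

Let $\mathcal Y$ be a list of at most $16d^4$ functions $y:\Sigma\to\{\pm1\}$ such that, for uniform $y\in\mathcal Y$, the values $y(s)$ are unbiased and 4-wise independent. For example, embed $\Sigma$ in the field of size $2^{\lceil\log_2d\rceil}$, and take one output bit of each polynomial of degree at most three. Set
$$\rho=4\gamma,\qquad\theta_k=\eta\rho(1-\rho^2)^k,\qquad\delta=\theta_K/d,\qquad R=\lceil2/(\eta\delta)\rceil .$$

The POMDP has states $\mathcal U\times\Sigma$ and actions $\mathcal W$. It runs $R$ trials, each with steps $0,\dots,L+1$.

1. At step $0$ the secret is drawn from $\nu$, independently of the past, and the coin is set to a fixed value. The observation is blank.

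2. For $1\le t\le L$, the action at step $t-1$ is the move $w_t$, and the state at step $t$ is $(u_t,s_t)$. The agent sees $u_t$. If $t=km$, it also sees a *signal* $y_k\in\mathcal Y$, drawn with probability $(1+\theta_k\,y_k(s_t))/|\mathcal Y|$.

3. At step $L+1$ the state is unchanged. The agent sees a *verdict* $e\in\{\pm1\}$, drawn with probability $(1+\delta e\,g(s_L))/2$, and earns $\mathbf 1[e=1]$. There are no other rewards.

We have $\sum_{j\ge k}\theta_j^2\le\theta_k^2/\rho^2\le\eta^2\le1$, and $\exp(x)-1\le2x$ on $[0,1]$. Therefore
$$\prod_{j=k}^K(1+\theta_j^2)-1\le\frac{2\theta_k^2}{\rho^2}\le2\eta^2. \tag{3}$$

**Lemma 5.1.** *The POMDP is $(m,\gamma)$-predictively observable.*

*Proof.* Let $v$ be a signed measure with $\bar v=0$ at step $t$ of some trial, and let $\pi$ be a policy. If $\tau$ runs through the verdict of this trial, the next transition maps $v_\tau$ to $\bar v_\tau$ times a distribution. Later observations therefore add nothing to the seminorm. In particular, $\|v\|_{\pi,m}=\|v\|_\pi$ when $t+m\ge L+1$.

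Suppose instead that $t+m\le L$. The next $m$ steps then contain exactly one signal, say $y_k$. The transition ignores the old coin, so we may replace $v$ by its marginal on $\Sigma$.

Let $\mathbb Q$ be the law under which the remaining coins, signals and verdict of the trial are independent and uniform. Given these observations, let $F_j$ be the permutation that carries the secret at step $t$ to the secret at step $jm$ under $\pi$. It depends only on the coins and on the signals before $y_j$. Put
$$\Lambda_s=\prod_{j=k}^K\big(1+\theta_j\,y_j(F_j(s))\big).$$
From secret $s$, the remaining observations of the trial have density $\Lambda_s\big(1+\delta e\,g(F_K(s))\big)$ with respect to $\mathbb Q$.

*The next $m$ steps.* Let $Z=\sum_sv(s)\,y_k(F_k(s))$. By 4-wise independence, $\mathbb E_{\mathbb Q}Z^2=\|v\|_2^2$ and $\mathbb E_{\mathbb Q}Z^4\le3\|v\|_2^4$. Keep only the observations up to $y_k$. Using $\bar v=0$ and then Hölder's inequality,
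$$\|v\|_{\pi,m}\ge\theta_k\,\mathbb E_{\mathbb Q}|Z|\ge\theta_k\frac{(\mathbb E_{\mathbb Q}Z^2)^{3/2}}{(\mathbb E_{\mathbb Q}Z^4)^{1/2}}\ge\frac{\theta_k}{\sqrt3}\|v\|_2 . \tag{4}$$

*The whole future.* Condition on the coins and integrate out the signals from last to first. Each $F_j$ is a permutation, so
$$\mathbb E_{\mathbb Q}\Lambda_s=1,\qquad \mathbb E_{\mathbb Q}\Lambda_s\Lambda_{s'}=1\ \ (s\ne s'),\qquad\mathbb E_{\mathbb Q}\Lambda_s^2=\prod_{j=k}^K(1+\theta_j^2). \tag{5}$$
By (3), (5) and $\bar v=0$, the sum $\sum_sv(s)\Lambda_s$ has second moment at most $2\theta_k^2\|v\|_2^2/\rho^2$. Hence
$$\|v\|_\pi\le\mathbb E_{\mathbb Q}\Big|\sum_sv(s)\Lambda_s\Big|+\delta\|v\|_1\le\Big(\frac{\sqrt2}{\rho}+1\Big)\theta_k\|v\|_2\le\frac{2\theta_k}{\rho}\|v\|_2,$$
where the last step uses $\rho\le1/2$. Together with (4), this gives $\|v\|_{\pi,m}\ge\frac{\rho}{2\sqrt3}\|v\|_\pi\ge\gamma\|v\|_\pi$. ∎

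**Lemma 5.2.** *Under any policy, possibly randomized, a trial has expected reward $(1+\delta P)/2$, where $P$ is the probability of passing the audit. Replacing the signals of that trial by independent uniform elements of $\mathcal Y$ changes $P$ by at most $\eta$.*

*Proof.* The first claim follows from the definition of the verdict. For the second, fix the policy's randomness and the earlier trials. The true joint law of the initial secret, the coins and the signals has density $\Lambda_{s_0}$, with $t=0$ and $k=1$, relative to the modified law. By (3) and (5), the total variation distance is at most $\frac12\sqrt{2\eta^2}\le\eta$. ∎

### 5.2 Time and memory

**Proof of Theorem 1.5.** Fix $m$ and $\gamma$, and let $N$ be large. In both parts we take
$$\ell=\lceil\gamma\sqrt{N/m}\rceil,\qquad K=\lceil\sqrt{N/m}/\gamma\rceil+2,$$
so that $(L-2)\ell\ge N$. We will have $|\mathcal W|,|\mathcal U|\le2^\ell$, and both $d$ and $1/\eta$ will be polynomial in $N$.

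Since $(1-\rho^2)^{-K}\le\exp(32\gamma^2K)$, the size of the POMDP satisfies $\log n\le32\gamma\sqrt{N/m}+O(\log N)$. For large $N$ it follows that
$$n^{m\log n/\gamma^2}\le\exp(33^2N). \tag{6}$$

*Part (a).* Take a 3-CNF with $N$ variables and $M=O(N^3)$ clauses. Use its clause audit with $\mathcal W=\{0,1\}^\ell$ and $|\mathcal U|=1$, and set $\eta=1/(2M)$. The POMDP can be written down in time $2^{O(\sqrt N)}$.

If the formula is satisfiable, the optimal value is $R(1+\delta)/2$. If not, then $\mathrm{val}\le1-2\eta$. By Lemma 5.2 every trial then has $P\le1-\eta$, so the optimal value is smaller by at least $R\delta\eta/2\ge1$. By (6), an algorithm as in the statement would decide 3SAT in time $O(\exp(33^2cN))$. This contradicts ETH when $33^2c\le\alpha\log2$.

*Part (b).* Let $N$ be a power of two, large enough that $N\le2^\ell$. Take $\mathcal W=\{0,1\}$ and $\mathcal U=\{0,1\}^\ell$. Let $X\in\{0,1\}^{\mathbb Z_N}$ consist of the first $N$ bits of $u_1,\dots,u_{L-2}$. Let $J\in\mathbb Z_N$ be given by the first $\log_2N$ bits of $u_{L-1}$.

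The audit has $\Sigma=\mathbb Z_N\times\mathbb Z_2$ and starts at $(j,0)$ with $j$ uniform. It adds $X_j$ to the second coordinate when that bit is drawn. It subtracts $J$ from the first coordinate in round $L-1$, and adds $w_L$ to the second coordinate in round $L$. The player passes if the result is $(0,0)$. So a player passes with probability $\Pr[w_L=X_J]/N$, and $\mathrm{val}=1/N$. Set $\eta=1/(8N)$.

Consider a controller with $Q\le\exp(N/8)$ memory states, in one trial whose signals have been replaced by uniform ones. Fix its initial memory, its randomness, the signals, and all coin bits other than $X$ and $J$. Then $w_L$ is a function of $J$ and of the memory after step $L-2$. Each value of this memory thus specifies a string of $N$ answers.

A fixed string agrees with $X$ in a binomial number of places. The sub-Gaussian maximal inequality over the $Q$ strings gives
$$\Pr[w_L=X_J]\le\frac12+\sqrt{\frac{\log Q}{2N}}\le\frac34 .$$
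By Lemma 5.2, every true trial has $P\le3/(4N)+\eta=\mathrm{val}-\eta$. The controller is therefore suboptimal by at least $R\delta\eta/2\ge1$. By (6), the claim holds with $c=1/(8\cdot33^2)$. ∎

## 6 Matching upper bounds

### 6.1 Exponential stability of predictions

In this subsection the POMDP is $(m,\gamma)$-predictively observable, and $K_0=\lceil2^{14}/\gamma^2\rceil$.

**Theorem 6.1.** *Let $b$ be a distribution on the states at step $h$, and let $\mu$ be uniform. Let $t=jK_0m\le H-h$ for an integer $j\ge1$. For every policy $\pi$,*
$$\mathbb E\,\Big\|\frac{b_\tau}{\bar b_\tau}-\frac{\mu_\tau}{\bar\mu_\tau}\Big\|_*\le2^{1-j}\sqrt S,$$
*where $\tau\in\mathcal T(\pi,t)$ is drawn with probability $\bar b_\tau$.*

For a nonnegative vector $\mu$, define
$$\Delta(v,\mu)=\min_{\lambda\in\mathbb R}\|v-\lambda\mu\|_*,\qquad\Phi(v,\mu)=\sqrt{\bar\mu\,\Delta(v,\mu)} .$$
Applying (2) to a minimizing vector $v-\lambda\mu$ gives
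$$\sum_{\tau\in\mathcal T(\pi,t)}\Delta(v_\tau,\mu_\tau)\le\Delta(v,\mu). \tag{7}$$
The main step is that the potential $\Phi$ halves every $K_0m$ steps.

**Lemma 6.2.** *Let $\mu\ge0$ and $v$ be vectors at a step $h\le H-K_0m$, with $\operatorname{supp}v\subseteq\operatorname{supp}\mu$. For every policy $\pi$,*
$$\sum_{\tau\in\mathcal T(\pi,K_0m)}\Phi(v_\tau,\mu_\tau)\le\tfrac12\Phi(v,\mu).$$

*Proof.* If $\Delta(v,\mu)=0$, the claim follows from (7). Otherwise, note that the claim is unaffected by rescaling $v$ or $\mu$, or by subtracting a multiple of $\mu$ from $v$. So assume that $\bar\mu=1$ and $\|v\|_*=\Delta(v,\mu)=1$.

Run $\pi$ from the prior $\mu$, and let $\mathbb E_k$ denote expectation given the first $km$ steps. Writing $\tau$ for those steps, define
$$X_k=\frac{\bar v_\tau}{\bar\mu_\tau},\qquad Z_k=\frac{\|v_\tau\|_*}{\bar\mu_\tau},\qquad D_k=\frac{\Delta(v_\tau,\mu_\tau)}{\bar\mu_\tau},\qquad G_k=\mathbb E_kD_{k+1}.$$
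The support condition makes $X_k$ a martingale. By (2) and (7), $Z_k$ and $D_k$ are supermartingales. Moreover $Z_0=1$, $|X_k|\le Z_k$ and $G_k\le D_k\le Z_k$. We must show that $\mathbb E\sqrt{D_{K_0}}\le1/2$.

The vector $\xi=v_\tau-X_k\mu_\tau$ has total mass zero. Apply Assumption 1.3 to it, with the policy that follows $\pi$ for $m$ more steps and then attains the maximum in (2). With $\tau'$ ranging over those $m$ steps, we obtain
$$\sum_{\tau'}|\bar\xi_{\tau'}|\ge\gamma\sum_{\tau'}\|\xi_{\tau'}\|_*\ge\gamma\sum_{\tau'}\Delta(v_{\tau\tau'},\mu_{\tau\tau'}).$$
Dividing by $\bar\mu_\tau$ gives
$$\mathbb E_k|X_{k+1}-X_k|\ge\gamma G_k. \tag{8}$$

Let $\psi_\beta(x)=x^2$ for $|x|\le\beta$, and let $\psi_\beta(x)=2\beta|x|-\beta^2$ otherwise. This function is convex and even. Comparing second derivatives in $y$ shows that, for $|x|\le16$,
$$\psi_{32}(x+y)\ge\psi_{32}(x)+\psi_{32}'(x)\,y+\psi_{16}(y).$$
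On the event $Z_k\le16$, Jensen's inequality and (8) therefore give
$$\mathbb E_k\psi_{32}(X_{k+1})-\psi_{32}(X_k)\ge\psi_{16}(\gamma G_k)=\gamma^2G_k^2 .$$
Off this event the left side is nonnegative by convexity. Since $0\le\psi_{32}(x)\le64|x|$ and $\mathbb E|X_{K_0}|\le1$, summing over $k$ yields
$$\gamma^2\sum_{k<K_0}\mathbb E\big[G_k^2\,\mathbf 1[Z_k\le16]\big]\le64 .$$

So for some $k<K_0$ the expectation in this sum is at most $2^{-8}$. For that $k$, Jensen's inequality gives $\mathbb E\big[\sqrt{G_k}\,\mathbf 1[Z_k\le16]\big]\le1/4$. On the event $Z_k>16$ we have $\sqrt{G_k}\le Z_k/4$, so this event contributes at most another $1/4$. Hence
$$\mathbb E\sqrt{D_{K_0}}\le\mathbb E\sqrt{\mathbb E_kD_{K_0}}\le\mathbb E\sqrt{G_k}\le\tfrac12. \qquad ∎$$

**Proof of Theorem 6.1.** We have $\Phi(b,\mu)\le1$, and $b_\tau\le S\mu_\tau$ for every $\tau$. Applying Lemma 6.2 $j$ times gives $\sum_\tau\Phi(b_\tau,\mu_\tau)\le2^{-j}$.

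Write $\Delta_\tau=\Delta(b_\tau,\mu_\tau)$. Since $\Delta_\tau\le\bar b_\tau\le S\bar\mu_\tau$, we have $\Delta_\tau\le\sqrt S\,\Phi(b_\tau,\mu_\tau)$. If $\lambda$ attains the minimum in $\Delta_\tau$, then $|\bar b_\tau-\lambda\bar\mu_\tau|\le\Delta_\tau$ by (1). The triangle inequality now gives
$$\Big\|b_\tau-\frac{\bar b_\tau}{\bar\mu_\tau}\mu_\tau\Big\|_*\le2\Delta_\tau\le2\sqrt S\,\Phi(b_\tau,\mu_\tau).$$
Summing over the sequences $\tau$ with $\bar b_\tau>0$ proves the theorem. ∎

### 6.2 Planning with short windows

**Proof of Theorem 1.4.** Put $j=\lceil\log_2(4H^2\sqrt S/\epsilon)\rceil$ and $t=jK_0m$. As in [GMR22], form a fully observed decision process whose state is the last $t$ action-observation pairs. It draws the next observation using the posterior of this window under a uniform prior at step $h-t$. If $h\le t+1$ it uses the exact posterior, and for an impossible window it uses any distribution. Backward induction solves this process in time $\mathrm{poly}(n)\cdot(OA)^t$.

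Fix any policy. The $\ell_1$ distance between its trajectory laws in the two models is at most the sum over $h$ of the expected $\ell_1$ distance between their one-step predictions, with expectation in the true model. Condition on the history up to step $h-t$. By (1) and Theorem 6.1, each term is at most $\epsilon/(2H^2)$.

The value of every policy thus differs by at most $\epsilon/2$ between the two models. An optimal policy of the window process is therefore $\epsilon$-suboptimal in the POMDP, and the two optimal values are within $\epsilon/2$. ∎

**Proof of Theorem 1.2(b).** Put $\gamma'=1-A^{m-1}(1-\gamma)$, which is positive because $\gamma>\gamma^*$. By Theorem 1.4, it suffices to show that the POMDP is $(m,\gamma')$-predictively observable.

Take $v$ with $\bar v=0$ at step $h$, and a policy $\pi$. We may assume $h+m\le H$, since otherwise the window is the whole future. Let $\xi$ be the image of $v$ under the transition for the first action of $\pi$. Then $\bar\xi=0$ and $\|v\|_\pi\le\|\xi\|_1$.

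Let $P_x(\mathbf o\mid\mathbf a)$ be the probability that $o_{h+1:h+m}=\mathbf o$ when $x_{h+1}=x$ and the intervening actions are $\mathbf a$. Define
$$\mathrm{loss}(\mathbf a,\mathbf o)=\sum_x|\xi(x)|\,P_x(\mathbf o\mid\mathbf a)-\Big|\sum_x\xi(x)\,P_x(\mathbf o\mid\mathbf a)\Big|\ \ge0 .$$
Assumption 1.1 says that $\sum_{\mathbf o}\mathrm{loss}(\mathbf a,\mathbf o)\le(1-\gamma)\|\xi\|_1$ for each of the $A^{m-1}$ sequences $\mathbf a$.

Let $\pi(\mathbf o)$ be the sequence of intervening actions that $\pi$ takes along $\mathbf o$. For each $x$, the numbers $P_x(\mathbf o\mid\pi(\mathbf o))$ sum to one. Therefore
$$\|v\|_{\pi,m}=\|\xi\|_1-\sum_{\mathbf o}\mathrm{loss}(\pi(\mathbf o),\mathbf o)\ge\|\xi\|_1-\sum_{\mathbf a,\mathbf o}\mathrm{loss}(\mathbf a,\mathbf o)\ge\gamma'\|\xi\|_1\ge\gamma'\|v\|_\pi. \qquad ∎$$

## References

[BD62] D. Blackwell and L. Dubins. Merging of opinions with increasing information. *Ann. Math. Statist.*, 1962.

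[Ber97] B. Berger. The fourth moment method. *SIAM J. Comput.*, 1997.

[CBM23] F. Chen, Y. Bai and S. Mei. Partially observable RL with B-stability: unified structural condition and sharp sample-efficient algorithms. *ICLR*, 2023.

[CWX+23] F. Chen, H. Wang, C. Xiong, S. Mei and Y. Bai. Lower bounds for learning in revealing POMDPs. arXiv:2302.01333, 2023.

[DJS26] O. Dobson, V. Jog and C. H. M. Shiu. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778, 2026.

[EJKM22] Y. Efroni, C. Jin, A. Krishnamurthy and S. Miryoosefi. Provable reinforcement learning with a short-term memory. *ICML*, 2022.

[EKM07] E. Even-Dar, S. Kakade and Y. Mansour. The value of observation for monitoring dynamic systems. *IJCAI*, 2007.

[GMR22] N. Golowich, A. Moitra and D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.

[IP01] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. System Sci.*, 2001.

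[LCSJ22] Q. Liu, A. Chung, C. Szepesvári and C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.

[LFKN92] C. Lund, L. Fortnow, H. Karloff and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 1992.

[LGM01] C. Lusena, J. Goldsmith and M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *J. Artif. Intell. Res.*, 2001.

[LNSJ23] Q. Liu, P. Netrapalli, C. Szepesvári and C. Jin. Optimistic MLE: a generic model-based algorithm for partially observable sequential decision making. *STOC*, 2023.

[PT87] C. Papadimitriou and J. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.*, 1987.

[Sha79] A. Shamir. How to share a secret. *Commun. ACM*, 1979.

[Sha92] A. Shamir. IP = PSPACE. *J. ACM*, 1992.

[SKLV18] V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. *STOC*, 2018.

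[vH09] R. van Handel. Observability and nonlinear filtering. *Probab. Theory Related Fields*, 2009.
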